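# Common Solutions of Variational-like Inequalities and Multivalued Fixed Point Problems without the Endpoint Condition in Separable Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the separable reflexive Banach spaces in which common solutions of continuous monotone variational(-like) inequalities and fixed point problems for finitely many nonexpansive multivalued mappings can be approximated without the endpoint condition. For compact-valued mappings on the whole space and no inequality, a strongly convergent method exists exactly when stable sequences have unique asymptotic centers. In uniformly convex spaces the method works on every closed convex domain. With inequalities, and on domains with interior, the exact condition is Opial's property for compact values and finite dimension for closed bounded values. When the relevant condition fails, no measurable procedure finds a solution of every solvable problem. This remains true with convex values, a unique solution, randomization and countably many nested limits. We also show that, in these spaces, the demiclosedness principle for compact-valued nonexpansive mappings is equivalent to Opial's property.

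**Keywords:** variational-like inequality; nonexpansive multivalued mapping; endpoint condition; Opial's property; demiclosedness principle

**MSC:** 47H04; 47H09; 47J25; 03E15

## 1. Introduction

In what follows, $Y$ is a real separable reflexive Banach space with dual $Y^*$, and $X\subset Y$ is nonempty, closed and convex. We write $CB(X)$ and $K(X)$ for the families of nonempty closed bounded and nonempty compact subsets of $X$, and $\mathbb H$ for the Hausdorff metric. A mapping $T:X\to CB(X)$ is *nonexpansive* if $\mathbb H(Tx,Tz)\le\|x-z\|$ for all $x,z\in X$. Its fixed point set is $F(T)=\{x:x\in Tx\}$.

Given $\mathfrak h:X^3\to\mathbb R$ and $b:X^2\to\mathbb R$, the generalized mixed variational-like inequality problem (GMVLIP) asks for $x\in X$ with

$$\mathfrak h(z,x;x)+b(x,z)-b(x,x)\ge0\quad\forall z\in X.\tag{1}$$

Given $D:X\to Y^*$, the variational inequality problem (VIP) asks for $x\in X$ with

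$$\langle Dx,z-x\rangle\ge0\quad\forall z\in X.\tag{2}$$

Both are equilibrium problems in the sense of [1]. Our aim is to approximate a point of

$$\Lambda=\mathrm{Sol}(\mathrm{GMVLIP}(1))\cap\mathrm{Sol}(\mathrm{VIP}(2))\cap\bigcap_{i=1}^NF(T_i).$$

In 1973, Lami Dozo [2] proved that $I-T$ is demiclosed for compact-valued nonexpansive mappings in spaces with Opial's property, and deduced a fixed point theorem. In 1974, Lim [3] obtained fixed points in all uniformly convex spaces by means of asymptotic centers. See [4] for a survey.

Approximation has proved harder than existence. In 1991, Pietramala [5] showed that Browder's convergence theorem has no direct multivalued analogue. Later convergence theorems, such as [6,7], assume the *endpoint condition*

$$Tp=\{p\}\quad\text{for }p\in F(T).$$

In 2009, Shahzad and Zegeye [8] assumed instead that the mapping sending $x$ to its nearest points in $Tx$ is nonexpansive. That mapping again satisfies the endpoint condition. Dhompongsa et al. [9] removed the condition in $\mathbb R$-trees.

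In 2011, Homaeipour and Razani [10] studied the scheme

$$w_{n+1}=\Pi_XJ^{-1}(\beta_nJw_n+(1-\beta_n)Jv_n),\qquad v_n\in Tw_n,$$

for relatively nonexpansive multivalued mappings, where $J$ is the duality mapping and $\Pi_X$ the generalized projection. In 2024, Farid and Aldosary [11] proposed an inertial scheme for $\Lambda$ with such mappings $T_i:X\to CB(X)$. Relative nonexpansiveness also forces the endpoint condition. Even in Hilbert space, it excludes a constant mapping whose value is a segment.

**Question:** In which spaces can a point of $\Lambda$ be approximated, by any method, when the $T_i$ are merely nonexpansive?

**Answer:** There are three exact thresholds. Property (U) below is uniqueness of asymptotic centers (Definition 1), and the inequalities are subject to Assumption 1.

| Problem | Domain | Solvable if and only if |
|---|---|---|
| Compact values, no inequalities | $X=Y$ | $Y$ has property (U) |
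| Compact values, with (1) and (2) | $\operatorname{int}X\ne\emptyset$ | $Y$ has Opial's property |
| Closed bounded values, with (1) and (2) | $\operatorname{int}X\ne\emptyset$ | $\dim Y<\infty$ |

On the positive side of each threshold, one explicit method converges strongly. On the negative side, there is not even a measurable map from the data to a solution.

Consider, for instance, $L^p[0,1]$ with $1<p<2$, which satisfies the geometric hypotheses of [11]. There the compact-valued fixed point problem is solvable. Adding one linear variational inequality of rank one makes it unsolvable.

Several ingredients are classical. The shrinking sets follow [12], although ours are not convex. The argument with centers is Lim's [3], and the successive selection adapts that of Kuratowski and Ryll-Nardzewski [13]. Selectors that are single limits appear in the work of Jayne and Rogers [14]. Coding by trees is standard in descriptive set theory [15], and our main construction realizes trees as solution sets of nonexpansive problems. The closest work on computational limitations that we know concerns single-valued mappings [16] or set-valued contractions [17].

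The positive result is a solvability theorem. Its method samples a dense sequence and solves nonconvex subproblems, and we claim no rate.

Section 2 collects definitions and lemmas. Section 3 contains the theorems and their consequences, Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

**Assumption 1.** The maps $\mathfrak h$, $b$ and $D$ are norm continuous, and for all $x,z,w\in X$:

1. $\mathfrak h(\cdot,x;w)$ is convex, $\mathfrak h(x,z;w)=-\mathfrak h(z,x;w)$, and $\mathfrak h(z,x;z)\ge\mathfrak h(z,x;x)$;
2. $b(x,\cdot)$ is convex and $b(x,x)-b(x,z)-b(z,x)+b(z,z)\ge0$;
3. $\langle Dx-Dz,x-z\rangle\ge0$.

Denote the left sides of (1) and (2) by $f_1(x,z)$ and $f_2(x,z)$. The first lemma is Minty's.

**Lemma 1.** *Under Assumption 1, for $v\in X$ and $k=1,2$, we have $f_k(v,\cdot)\ge0$ on $X$ if and only if $f_k(\cdot,v)\le0$ on $X$.*

*Proof.* Assumption 1 gives $f_k(v,z)+f_k(z,v)\le0$, which proves one direction. For the other, put $z_t=(1-t)v+tz$. Convexity gives

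$$0=f_k(z_t,z_t)\le(1-t)f_k(z_t,v)+tf_k(z_t,z)\le tf_k(z_t,z).$$

Divide by $t$ and let $t\downarrow0$. $\square$

**Definition 1.** A bounded sequence $\{v_n\}$ is *stable* if $\tau(z)=\lim_n\|v_n-z\|$ exists for every $z\in Y$. Its *centers in $X$* are the minimizers of $\tau$ on $X$.

The set $X$ has *property (U)* if every stable sequence in $X$ has exactly one center in $X$.

The space $Y$ has *Opial's property* [18] if $v_n\rightharpoonup v$ and $z\ne v$ imply $\liminf\|v_n-v\|<\liminf\|v_n-z\|$.

**Lemma 2.**

1. *Every bounded sequence has a weakly convergent stable subsequence. Every stable sequence has a center in $X$.*
2. *$Y$ has Opial's property if and only if the weak limit of each weakly convergent stable sequence is its only center in $Y$.*
3. *If $Y$ is uniformly convex, then every $X$ has (U).*

*Proof.* For (1), use reflexivity and a diagonal argument on a countable dense set. The function $\tau$ is convex, continuous and coercive, so it attains its minimum on $X$.

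In (2), necessity is immediate. If Opial's inequality fails for some $\{v_n\}$, $v$ and $z$, take a stable subsequence realizing $\liminf\|v_n-z\|$. Then $\tau(z)\le\tau(v)$.

For (3), uniform convexity would make $\tau$ strictly smaller at the midpoint of two distinct centers. $\square$

**Definition 2.** Fix $N\ge2$, allowing repeated mappings. An *instance* consists of nonexpansive mappings $T_1,\dots,T_N:X\to CB(X)$ and data satisfying Assumption 1. Instances carry the $\sigma$-algebra generated by all the numbers $d(v,T_iw)$ and $f_k(w,v)$, for $v,w\in X$.

- A *solver* for a class of instances is a measurable map assigning a point of $\Lambda$ to each instance in the class with $\Lambda\ne\emptyset$.
- A *randomized solver* is a jointly measurable function of the instance and a point of a probability space. For each such instance, its value must lie in $\Lambda$ with positive probability.

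Since $Y$ is separable, pointwise weak limits of measurable $Y$-valued maps are measurable. Hence any iteration with measurable steps that always converges to a solution, weakly or strongly, defines a solver. So does any successful procedure built from countably many nested limits of measurable maps.

We next fix notation for trees. For finite sequences $s,t$ of positive integers, $t\preceq s$ means that $s$ extends $t$, and $sn$ is $s$ followed by $n$. A *tree* is a nonempty set $S$ of finite sequences that is closed under taking initial segments. A *branch* of $S$ is an infinite sequence $\sigma$ whose initial segments $\sigma|k$ all lie in $S$. Trees form a compact metrizable space under the product topology.

**Lemma 3.** *No Borel set of trees contains every tree with exactly one branch and excludes every tree without branches.*

*Proof.* Suppose that $\mathcal B$ is such a set. Let $A\subset\{0,1\}^{\mathbb N}$ be Borel. Then $A$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous bijection $h$ [15, Theorem 13.7]. The set $G$ of all pairs $(h(\sigma),\sigma)$ is closed.

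For $y\in\{0,1\}^{\mathbb N}$, let $S_y$ consist of the empty sequence and of all $s$, of any length $k$, such that $(y|k,s)$ extends to a point of $G$. The map $y\mapsto S_y$ is continuous. The tree $S_y$ has one branch if $y\in A$ and none otherwise.

Thus every Borel subset of $\{0,1\}^{\mathbb N}$ is a continuous preimage of $\mathcal B$. This contradicts the strictness of the Borel hierarchy [15, Theorem 22.4]. $\square$

**Lemma 4.** *Every sequence in a tree $S$ has a subsequence $\{s^m\}$ of one of the following types:*

- *(I) $s^m$ is constant;*
- *(II) $\sigma|m\preceq s^m$ for all $m$, where $\sigma$ is a branch of $S$;*
- *(III) $tn_m\preceq s^m$ for all $m$, where $t$ is fixed and $n_m\to\infty$.*

*Proof.* Assume that (I) and (III) do not occur. If infinitely many terms extend $t$, then almost all of them extend it properly, and their next entries are bounded. So infinitely many terms extend some $tn$. Induction from the empty sequence gives (II). $\square$

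**Lemma 5.** *Let $e_n\rightharpoonup0$ have no norm convergent subsequence, and let $E\subset Y$ be a finite-dimensional subspace. Then some subsequence is basic and has closed linear span $V$ with $V\cap E=\{0\}$.*

*Proof.* A weakly null sequence bounded away from zero has a basic subsequence [19, Section 1.5]. The closed spans of its tails decrease to $\{0\}$. Their intersections with $E$ are therefore eventually trivial. $\square$

## 3. Main Result

Fix a dense sequence $\{w_j\}$ in $X$ and positive numbers $\varepsilon_n\downarrow0$. At step $n$, form the set

$$C_n=\left\{v\in X:\ \begin{array}{ll}d(v,T_iw_j)<\|v-w_j\|+\varepsilon_n&(i\le N,\ j\le n),\\ f_k(w_j,v)<\varepsilon_n&(k=1,2,\ j\le n)\end{array}\right\}.\tag{3}$$

Then choose points from the list $w_1,\dots,w_n$ as follows:

$$\left\{\begin{array}{l}q_0^n=\text{the first }w_j\text{ with }d(w_j,C_n)\le1,\\ q_l^n=\text{the first }w_j\text{ with }d(w_j,C_n)\le2^{-l}\text{ and }\|w_j-q^n_{l-1}\|\le6\cdot2^{-l},\quad 1\le l\le n,\\ p_n=\text{the last }q_l^n\text{ that is defined}.\end{array}\right.\tag{4}$$

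The selection stops when no point qualifies. If $q_0^n$ is undefined, put $p_n=w_1$. Each step needs only the new values $T_iw_n$ and $f_k(w_n,\cdot)$.

**Theorem 1.** *Let $T_1,\dots,T_N:X\to K(X)$ be nonexpansive, let Assumption 1 hold, and let $\Lambda\ne\emptyset$. Suppose that either*

- *(a) $X$ has (U), and $\mathfrak h=0$, $b=0$, $D=0$; or*
- *(b) $Y$ has Opial's property.*

*Then the sequence $\{p_n\}$ generated by (3) and (4) converges strongly to a point of $\Lambda$. Each $p_n$ depends measurably on the instance.*

**Proof.** *Step 1. The sets $C_n$ locate $\Lambda$ within a factor of two.* If $v\in\Lambda$, then

$$d(v,T_iw_j)\le\mathbb H(T_iv,T_iw_j)\le\|v-w_j\|.$$

Together with Lemma 1, this gives $\Lambda\subset C_{n+1}\subset C_n$. Put $g(x)=\sup_nd(x,C_n)$. We claim that

$$g(x)\le d(x,\Lambda)\le2g(x)\qquad(x\in X).\tag{5}$$

The first inequality is clear. For the second, choose $v_n\in C_n$ with $\|x-v_n\|\to g(x)$. Pass to a stable subsequence with weak limit $v$, so that $\tau(x)=g(x)$. By (3),

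$$\limsup_nd(v_n,T_iz)\le\tau(z)\tag{6}$$

whenever $z=w_j$. Both sides are Lipschitz in $z$, so (6) holds throughout $X$.

In both cases the subsequence has a unique center $c$ in $X$. Take $y_n\in T_ic$ nearest to $v_n$. Since $T_ic$ is compact, $\{y_n\}$ has a cluster point $y\in T_ic$. By (6), $\tau(y)\le\tau(c)$, so $y=c$. Hence $c\in F(T_i)$ for every $i$. In case (a), this means that $c\in\Lambda$.

In case (b), we have $c=v$. Weak lower semicontinuity gives $f_k(w_j,c)\le0$ for all $j$. Continuity and Lemma 1 then give $c\in\Lambda$ again.

Finally, $\|x-c\|\le\tau(x)+\tau(c)\le2g(x)$, which proves (5).

*Step 2. The limiting selection.* Let $q_0$ be the first $w_j$ with $g(w_j)\le1$. For $l\ge1$, let $q_l$ be the first $w_j$ with

$$g(w_j)\le2^{-l},\qquad\|w_j-q_{l-1}\|\le6\cdot2^{-l}.$$

Such a point exists. Indeed, by (5) some $p\in\Lambda$ lies within $5\cdot2^{-l}$ of $q_{l-1}$, and any $w_j$ within $2^{-l}$ of $p$ qualifies.

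The sequence $\{q_l\}$ converges to some $\hat x$, and $\|\hat x-q_l\|\le6\cdot2^{-l}$. Since $\Lambda$ is closed, (5) gives $\hat x\in\Lambda$.

*Step 3. Stabilization.* We show by induction on $l$ that $q_l^n=q_l$ for all large $n$. Let $j_l$ be the index selected for $q_l$. Once the preceding levels have stabilized, $w_{j_l}$ passes the test in (4) for all large $n$.

Each $w_j$ with $j<j_l$ either violates the condition involving $q_{l-1}$ or has $g(w_j)>2^{-l}$. In the latter case, $d(w_j,C_n)>2^{-l}$ for large $n$. There are only finitely many such $j$, so the claim follows.

Consequently, for every $l$ and all large $n$,

$$\|p_n-\hat x\|\le\|p_n-q_l\|+\|q_l-\hat x\|\le12\cdot2^{-l}.$$

*Step 4. Measurability.* The set $C_n$ is relatively open in $X$. Hence $d(x,C_n)=\inf\{\|x-w_m\|:w_m\in C_n\}$ is measurable in the instance. Finitely many such numbers determine $p_n$. $\square$

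The next theorem shows that the geometric hypotheses are needed by every solver.

**Theorem 2.** *Let $X$ have nonempty interior, and take $\mathfrak h=0$ and $b=0$. None of the following classes has a solver or a randomized solver, even when restricted to instances with exactly one solution:*

- *(a) two nonexpansive mappings with compact convex values and $D=0$, if $Y$ fails (U);*
- *(b) one nonexpansive mapping with compact convex values and a suitable fixed operator $D$, if $Y$ fails Opial's property;*
- *(c) one nonexpansive mapping with closed bounded convex values and a suitable fixed operator $D$, if $\dim Y=\infty$.*

*In (b) and (c), the operator $D$ is affine, of rank one, and inverse strongly monotone.*

**Proof.** We associate with each tree an instance whose solutions come precisely from the branches.

*Step 1. Choice of a sequence.* Using Lemma 2, choose a stable sequence $e_n\rightharpoonup e$ and points $c,c'$ as follows.

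- In (a), $c$ and $c'$ are distinct centers of $\{e_n\}$ in $Y$.
- In (b), $c=c'$ is a center in $Y$ different from $e$.
- In (c), $\{e_n\}$ has no norm convergent subsequence, and $c=c'$ is any point different from $e$.

In (a) and (b) there is no norm convergent subsequence either, since otherwise $\tau=\|\cdot-e\|$.

Centers are preserved by translations and positive dilations. We may therefore assume that $e=0\in\operatorname{int}X$ and that $c$, $c'$ and all the $e_n$ lie in $X$. By Lemma 5, we may also assume that $\{e_n\}$ is basic and that its closed span $V$ satisfies

$$V\cap\operatorname{span}\{c,c'\}=\{0\}.\tag{7}$$

In particular, $e_n\ne c$ for all $n$. Put $R=\sup_n\|e_n-c\|$.

*Step 2. The mapping associated with a tree.* Let $\Delta$ be the set of probability vectors in $\ell^1(\{0,1,2,\dots\})$, and let $u_0,u_1,\dots$ be the unit vectors. The bounded linear operator

$$\pi a=a(0)c+\sum_{n\ge1}a(n)e_n$$

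maps $\Delta$ into a bounded subset of $X$.

For $s=(s_1,\dots,s_k)$, put $\delta_s=2^{-(s_1+\dots+s_k)}$. Starting from $a_\emptyset=u_0$ and $L_\emptyset=0$, define

$$a_{sn}=a_s+(\delta_s-\delta_{sn})(u_n-u_0),\qquad L_{sn}=L_s+(\delta_s-\delta_{sn})\|e_n-c\|.$$

Then $a_s\in\Delta$ and $a_s(0)=\delta_s$.

Let $\gamma_s:[0,L_s]\to\Delta$ be the polygonal path with $\gamma_s(L_t)=a_t$ for $t\preceq s$, affine between consecutive vertices. The path $\pi\gamma_s$ is 1-Lipschitz. The zeroth coordinate of $\gamma_s$ decreases at rate at least $1/R$. Telescoping gives, for $t\preceq s$ and $L_t\le r\le L_s$,

$$L_s-L_t\le R\delta_t,\qquad\|\gamma_s(r)-a_t\|_1\le2\delta_t.\tag{8}$$

For an infinite sequence $\sigma$, the vectors $a_{\sigma|k}$ theref\kern0pt ore converge to some $a_\sigma\in\Delta$ with $a_\sigma(0)=0$. The point $x_\sigma=\pi a_\sigma$ belongs to $V$ and does not depend on $c$.

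For a tree $S$, let $B_S=\{x_\sigma:\sigma\text{ is a branch of }S\}$, and define

$$\alpha_s(z)=\gamma_s\big((L_s-\|z-\pi a_s\|)^+\big),\qquad T_Sz=\overline{\operatorname{conv}}\{\pi\alpha_s(z):s\in S\}.\tag{9}$$

Each $\pi\alpha_s$ is nonexpansive, and taking closed convex hulls does not increase Hausdorff distance. Thus $T_S:X\to CB(X)$ is nonexpansive.

For $s\in S$, the point $\pi a_s$ is fixed by $T_S$. Since $F(T_S)$ is closed,

$$B_S\subset F(T_S).\tag{10}$$

We also record that, along a sequence of type (III) in Lemma 4, we have $\delta_{tn_m}\to0$. By (8),

$$\pi a_{s^m}=\pi a_t+\delta_t(e_{n_m}-c)+o(1),\qquad L_{s^m}=L_t+\delta_t\|e_{n_m}-c\|+o(1).\tag{11}$$

*Step 3. A lower bound away from the branches.* We claim that

$$\kappa(z):=\inf_{s\in S}\alpha_s(z)(0)>0\qquad(z\in X\setminus B_S).\tag{12}$$

The rate of decrease of the zeroth coordinate gives

$$\alpha_s(z)(0)\ge\max\big\{\delta_s,\ \min\{1,\|z-\pi a_s\|/R\}\big\}.$$

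If $\kappa(z)=0$, there are therefore $s^m\in S$ with $\delta_{s^m}\to0$ and $\pi a_{s^m}\to z$. Apply Lemma 4.

Type (I) contradicts $\delta_{s^m}\to0$. In type (III), formula (11) would make $\{e_{n_m}\}$ norm convergent. Hence type (II) occurs, and (8) gives $z=x_\sigma\in B_S$. This proves (12).

*Step 4. Compactness in (a) and (b).* Fix $z\in X$. We show that $\{\alpha_s(z):s\in S\}$ is relatively compact in $\ell^1$. It suffices to find a cluster point for each type of sequence in Lemma 4.

Type (I) is trivial. In type (II), by (8), all terms with $m\ge k$ lie within $2\delta_{\sigma|k}$ of the compact range of $\gamma_{\sigma|k}$. So the sequence is totally bounded.

In type (III), we use (11) and the fact that $c$ minimizes $\tau$ on $Y$:

$$\lim_m\|z-\pi a_{s^m}\|=\delta_t\,\tau\Big(c+\frac{z-\pi a_t}{\delta_t}\Big)\ge\delta_t\tau(c)=\lim_m(L_{s^m}-L_t).$$

Thus the parameters $r_m=(L_{s^m}-\|z-\pi a_{s^m}\|)^+$ satisfy $\limsup r_m\le L_t$.

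All the paths $\gamma_s$ are Lipschitz in $\ell^1$ with the common constant $2/\inf_n\|e_n-c\|$. This constant is finite, because $e_n\ne c$ and no subsequence converges. Therefore the distance from $\alpha_{s^m}(z)$ to the compact range of $\gamma_t$ tends to zero.

By Mazur's theorem, $K_z=\overline{\operatorname{conv}}\{\alpha_s(z):s\in S\}$ is a compact subset of $\Delta$. Hence $T_Sz=\pi K_z$ is compact.

*Step 5. An instance $I_S$ with $\Lambda=B_S$.* In (b) and (c), we have $c\ne0$. By (7), there is $\ell\in Y^*$ with $\ell|_V=0$ and $\ell(c)=1$. Let $I_S$ consist of $T_S$ and the operator

$$Dx=\ell(x)\ell.$$

This operator is $\|\ell\|^{-2}$-inverse strongly monotone. Testing (2) with $z=0$ shows that its solution set is $X\cap\ker\ell$.

By (10), $B_S\subset\Lambda$. Conversely, let $z\notin B_S$. Since $\ell(\pi a)=a(0)$, we have $\ell\ge\kappa(z)>0$ on $T_Sz$. So $z$ cannot lie in both $T_Sz$ and $\ker\ell$. Hence $\Lambda=B_S$.

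In (a), repeat the construction with $c'$ in place of $c$, obtaining $\pi'$, $K'_z$ and $T'_S$. Let $I_S$ consist of $T_S$ and $T'_S$. Again $B_S\subset\Lambda$.

If $z\in\Lambda$, write $z=\pi a=\pi'a'$ with $a\in K_z$ and $a'\in K'_z$. Then

$$\sum_{n\ge1}\big(a(n)-a'(n)\big)e_n=a'(0)c'-a(0)c.$$

Both sides vanish by (7). Since $\{e_n\}$ is basic, $a(n)=a'(n)$ for $n\ge1$. Both vectors have total mass one, so $a(0)=a'(0)$.

Now $c\ne c'$ forces $a(0)=0$. Since $a(0)\ge\kappa(z)$, (12) gives $z\in B_S$.

*Step 6. No solver exists.* The number $d(v,T_Sz)$ is the infimum, over finite sets $G\subset S$, of the distance from $v$ to $\operatorname{conv}\{\pi\alpha_s(z):s\in G\}$. It is therefore Borel in $S$, and it is Lipschitz in $(v,z)$. The same holds for $T'_S$. It follows that $S\mapsto I_S$ is measurable and that $\{(S,z):z\in\Lambda(I_S)\}$ is Borel.

Let $\beta$ be a randomized solver, on a probability space $(\Omega,P)$, for the instances with exactly one solution. This includes the case of an ordinary solver.

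If $S$ has exactly one branch, then $\Lambda(I_S)$ is a singleton, so $\beta(I_S,\omega)$ is defined. This function of $(S,\omega)$ extends to a measurable $X$-valued function $\tilde\beta$ on all pairs $(S,\omega)$ [15, Theorem 12.2]. By Fubini's theorem, the set

$$\big\{S:\ P\{\omega:\tilde\beta(S,\omega)\in\Lambda(I_S)\}>0\big\}$$

is Borel. It contains all trees with exactly one branch and no tree without branches. This contradicts Lemma 3. $\square$

We now draw the consequences of the two theorems.

**Corollary 1.** *In each row of the table in Section 1, the following are equivalent:*

1. *the stated condition on $Y$ holds;*
2. *the method (3)–(4) converges strongly to a solution whenever $\Lambda\ne\emptyset$;*
3. *a solver exists;*
4. *a randomized solver exists for the instances with exactly one solution.*

*Proof.* Theorem 1 gives (1)⇒(2). For the last row, note that finite-dimensional spaces have Opial's property and that their closed bounded sets are compact. The iterates are measurable, so (2)⇒(3). The implication (3)⇒(4) is trivial, and Theorem 2 gives (4)⇒(1). $\square$

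Lemma 2(3) and Theorem 1(a) remove the endpoint condition throughout the separable case of Lim's theorem.

**Corollary 2.** *Let $X$ be a closed convex subset of a separable uniformly convex Banach space. Let $T_1,\dots,T_N:X\to K(X)$ be nonexpansive and have a common fixed point. Then (3)–(4), with $f_1=f_2=0$, converges strongly to a common fixed point.*

This needs no smoothness of the norm, convexity of the values or boundedness of $X$.

Recall that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$ imply $x\in Tx$. For single-valued nonexpansive mappings on bounded closed convex sets, this holds in every uniformly convex space [20]. The next result is the converse of Lami Dozo's theorem. It shows that Browder's principle does not extend to multivalued mappings.

**Corollary 3.** *For a separable reflexive space $Y$, the following are equivalent:*

1. *$Y$ has Opial's property;*
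2. *$I-T$ is demiclosed at zero for every $X$ and every nonexpansive $T:X\to K(X)$;*
3. *$F(T)$ is weakly sequentially closed for every nonexpansive self-mapping $T$ of the closed unit ball with compact convex values.*

*Proof.* The implication (1)⇒(2) is in [2], and (2)⇒(3) is immediate.

Suppose that (1) fails. Use the construction of Theorem 2(b) on the unit ball, with $S$ the full tree. The fixed points $x_{(n,1,1,\dots)}=e_n+o(1)$ converge weakly to $0$.

Since $\{e_n\}$ is basic, no $x_\sigma$ equals $0$. But $F(T_S)\cap\ker\ell=B_S$, so $0\notin F(T_S)$. $\square$

In uniformly convex Opial spaces, a familiar projection step can often replace (4).

**Corollary 4.** *In Theorem 1(b), let $Y$ also be uniformly convex. Suppose that $u\in X$ has exactly one nearest point $\hat x$ in $\Lambda$. Then every sequence $p_n\in C_n$ with $\|p_n-u\|\le d(u,C_n)+\varepsilon_n$ converges strongly to $\hat x$.*

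*Proof.* We have $\limsup\|p_n-u\|\le\|\hat x-u\|$. By Step 1 of Theorem 1, every weak cluster point lies in $\Lambda$, and therefore equals $\hat x$. Thus $p_n\rightharpoonup\hat x$ and $\|p_n-u\|\to\|\hat x-u\|$. Uniform convexity gives strong convergence. $\square$

**Remark 1.** The three thresholds are distinct. The spaces $\ell^p$, $1<p<\infty$, have Opial's property. For $1<p<\infty$ with $p\ne2$, the space $L^p[0,1]$ has (U) but fails Opial's property [18]. The space $\ell^2\oplus_\infty\mathbb R$ fails (U), because every point $(0,t)$ with $|t|\le1$ is a center of the unit vectors of $\ell^2$.

**Remark 2.** The mappings in [11] take values in $CB(X)$. By Theorem 2(c), if they are assumed nonexpansive instead of relatively nonexpansive, no measurable scheme solves the resulting problem in general. This holds even in $\ell^2$, and for any choice of inertial terms.

## 4. Numerical Example

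**Example 1.** Let $Y=\mathbb R$, $X=[0,5]$, $\mathfrak h=0$ and $b=0$. Put

$$Tx=\Big\{\frac{x+1}2,\frac{x+4}2\Big\},\qquad Dx=\min\{x-2,0\}.$$

Then $F(T)=\{1,4\}$, the endpoint condition fails, and $\Lambda=\{4\}$.

A natural scheme takes $p_{n+1}$ to be the point of $T(p_n-Dp_n)$ nearest to $p_n-Dp_n$. Started at $0$, it moves to $1.5$ and stays there.

For (3), take $\varepsilon_n=10^{-n}$ and list the dyadic points of $X$ level by level. After $n=5\cdot2^m+1$ steps, with $m\ge1$, the grid of mesh $h=2^{-m}$ has been evaluated. A grid point $w\in(1,4)$ removes the interval

$$\Big[\frac{3w+1}4+\frac{\varepsilon_n}2,\ \frac{3w+4}4-\frac{\varepsilon_n}2\Big].$$

These intervals overlap. The VIP constraint at $w=1.5$ removes everything to their left, and $w=4+h$ supplies the cut on the right. Hence

$$C_n=\Big(4-\frac{3h}4-\frac{\varepsilon_n}2,\ 4+\frac{3h}4+\frac{\varepsilon_n}2\Big).$$

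**Table 1.** Endpoints of $C_n$, with error below $10^{-11}$. Corollary 4 with $u=0$ follows the left endpoint.

| $n$ | Left endpoint | Right endpoint |
|---|---|---|
| 11 | 3.625 | 4.375 |
| 21 | 3.8125 | 4.1875 |
| 41 | 3.90625 | 4.09375 |
| 81 | 3.953125 | 4.046875 |
| 161 | 3.9765625 | 4.0234375 |

**Example 2.** In $L^{3/2}[0,1]$, let the $e_n$ be independent functions taking the values $4$ and $-1$ with probabilities $1/3$ and $2/3$. Then $e_n\rightharpoonup2/3$, and $r=\|e_n\|$ satisfies $r^{3/2}=10/3$.

The norming functionals of the $e_n$ are proportional to $\operatorname{sgn}(e_n)|e_n|^{1/2}$. These functions are independent, uniformly bounded and of mean zero, hence weakly null. So $\liminf\|z-e_n\|\ge r$ for every $z$. It follows that

$$Tz=\overline{\operatorname{conv}}\Big(\{0\}\cup\big\{(1-\|z-e_n\|/r)^+e_n:n\ge1\big\}\Big)$$

defines a nonexpansive mapping with compact convex values.

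Every $e_n$ is a fixed point. However, $\|e_n-2/3\|^{3/2}\approx3.463>10/3$, so $T(2/3)=\{0\}$. Demiclosedness therefore fails in this 2-uniformly convex and uniformly smooth space.

## 5. Conclusions

For separable reflexive spaces and the domains in our table, we have determined when the common solution problem can be solved without the endpoint condition. Compact-valued fixed point problems require exactly the uniqueness of asymptotic centers. Adding continuous monotone inequalities requires exactly Opial's property, and allowing closed bounded values as well requires finite dimension. In each case, either one explicit iteration converges strongly or no measurable solver exists. The necessity of (U) uses two mappings, and we have not determined the exact condition for a single mapping without inequalities.

## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
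2. Lami Dozo, E. Multivalued nonexpansive mappings and Opial's condition. *Proc. Am. Math. Soc.* **1973**, *38*, 286–292.
3. Lim, T.C. A fixed point theorem for multivalued nonexpansive mappings in a uniformly convex Banach space. *Bull. Am. Math. Soc.* **1974**, *80*, 1123–1126.
4. Xu, H.K. Metric fixed point theory for multivalued mappings. *Dissertationes Math.* **2000**, *389*, 1–39.
5. Pietramala, P. Convergence of approximating fixed points sets for multivalued nonexpansive mappings. *Comment. Math. Univ. Carolin.* **1991**, *32*, 697–701.
6. Sastry, K.P.R.; Babu, G.V.R. Convergence of Ishikawa iterates for a multi-valued mapping with a fixed point. *Czechoslovak Math. J.* **2005**, *55*, 817–826.
7. Jung, J.S. Strong convergence theorems for multivalued nonexpansive nonself-mappings in Banach spaces. *Nonlinear Anal.* **2007**, *66*, 2345–2354.
8. Shahzad, N.; Zegeye, H. On Mann and Ishikawa iteration schemes for multi-valued maps in Banach spaces. *Nonlinear Anal.* **2009**, *71*, 838–844.
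9. Dhompongsa, S.; Kaewkhao, A.; Panyanak, B. Browder's convergence theorem for multivalued mappings without endpoint condition. *Topology Appl.* **2012**, *159*, 2757–2763.
10. Homaeipour, S.; Razani, A. Weak and strong convergence theorems for relatively nonexpansive multi-valued mappings in Banach spaces. *Fixed Point Theory Appl.* **2011**, *2011*, 73.
11. Farid, M.; Aldosary, S.F. An iterative approach with the inertial method for solving variational-like inequality problems with multivalued mappings in a Banach space. *Symmetry* **2024**, *16*, 139.
12. Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2008**, *341*, 276–286.
13. Kuratowski, K.; Ryll-Nardzewski, C. A general theorem on selectors. *Bull. Acad. Polon. Sci.* **1965**, *13*, 397–403.
14. Jayne, J.E.; Rogers, C.A. Borel selectors for upper semi-continuous set-valued maps. *Acta Math.* **1985**, *155*, 41–79.
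15. Kechris, A.S. *Classical Descriptive Set Theory*; Springer: New York, 1995.
16. Neumann, E. Computational problems in metric fixed point theory and their Weihrauch degrees. arXiv:1506.05127.
17. Vlatakis-Gkaragkounis, E.-V.; Xiong, P. On the complexity of finding fixed points for set-valued contractions. arXiv:2609.14101.
18. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **1967**, *73*, 591–597.
19. Albiac, F.; Kalton, N.J. *Topics in Banach Space Theory*; Springer: New York, 2006.
20. Browder, F.E. Semicontractive and semiaccretive nonlinear mappings in Banach spaces. *Bull. Am. Math. Soc.* **1968**, *74*, 660–665.
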